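# Feasible Regions with Polyhedral Envelopes for Bilinear and Quadratic Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex envelope of $xy$ over a polygon is polyhedral precisely when no edge has a finite positive slope. Such polygons are known as D-polytopes. We ask what their counterparts look like for an arbitrary quadratic form $q(z)=z^TQz$ on $R^N$. We first show that a compact convex set is a limit of polytopes over which $q$ has a polyhedral convex envelope if and only if its support function $h$ satisfies $\mathrm{tr}(Q\nabla^2h)\le 0$ in the sense of distributions. For smooth, positively curved sets that satisfy this inequality strictly, accuracy $\varepsilon$ is attained with $O(\varepsilon^{-(N-1)/2})$ faces, the best possible order even for unrestricted polytopes. We then show that the graph of a family of quadratic forms over a polytope has a polyhedral convex hull if and only if the polytope is a signed Minkowski sum of faces on which all the forms are affine. Finally, we determine the families for which every such polytope is an ordinary Minkowski sum of polytopes on which the forms are affine. For a single nonzero bilinear form $x^TGy$, this happens exactly when there are at most three variables, or $G$ is a nonsingular $2\times2$ matrix.

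**Key words.** Bilinear programming, convex envelopes, D-polytopes, edge-concavity, support functions, Minkowski sums.

## 1. Introduction

We study the feasible regions of problems of the form

$$\text{Minimize } c\cdot z+q(z)\quad\text{subject to } z\in Z, \tag{1.1}$$

where $Z\subset R^N$ is a polytope and $q(z)=z^TQz$ with $Q$ symmetric. The choice $z=(x,y)$, $q(z)=x^TGy$ gives the jointly constrained bilinear program of Al-Khayyal and Falk [1]. If $x$ and $y$ are constrained separately, then some vertex is optimal, and both the convex and the concave envelope of $q$ are polyhedral. Joint constraints can destroy these properties.

Sherali and Alameddine [13] identified the polygons over which $xy$ retains a polyhedral convex envelope, namely the *D-polytopes*, which have no edge of finite positive slope. In [14], they showed that their Reformulation-Linearization Technique (RLT) produces this envelope over triangular and quadrilateral D-polytopes, and noted that the concave envelope need not be polyhedral there. They also found that problems with nonextreme optima were the hardest to solve.

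Several authors have since extended this theory. Rikun [10] proved that multilinear functions have polyhedral envelopes over products of polytopes. Tardella [16, 17] related polyhedrality to concavity along the edge directions of the domain, and Meyer and Floudas [9] and Hasan [4] used such edge-concave functions to construct relaxations. In the plane, Locatelli [6] computed the envelope of $xy$ over any convex polygon, and Göß et al. [3] treated nonconvex polygons.

These results take the domain as given. They do not say which shapes are available, and this matters when a feasible region is to be replaced by a more convenient one. Call a polytope a *D-polytope* (for $q$) if $q(e)\le0$ for each of its edge directions $e$. We ask two questions that do not seem to have been considered.

1. Which convex regions can be approximated arbitrarily well by D-polytopes?
2. Which polytopes share with separably constrained ones the property that both envelopes are polyhedral?

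In the plane, the first answer is that the boundary must have no arc of positive slope. One might therefore expect that $q$ must in general be concave along the tangent directions of a smooth region. In fact, it need only be concave in a curvature-weighted average. Let $h_K(u)=\max\{u\cdot z:z\in K\}$, and put

$$Lh=\sum_{i,j}Q_{ij}\,\frac{\partial^2h}{\partial u_i\,\partial u_j}. \tag{1.2}$$

Theorem 1 shows that a compact convex set $K$ is a limit of D-polytopes if and only if $Lh_K\le0$. For example, for $q=x^Ty$ with $x,y\in R^n$, the ellipsoid

$$|x|^2+2\rho\,x^Ty+|y|^2\le1,\qquad |\rho|<1, \tag{1.3}$$

is such a limit exactly when $\rho\ge1/(2n-1)$, although $q$ is strictly convex on an $(n-1)$-dimensional subspace of every tangent hyperplane. Theorem 2 shows that if $K$ is smooth and positively curved and the inequality is strict, then insisting on D-polytopes increases the required number of faces by at most a factor independent of the accuracy.

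For the second question, call a polytope *flat* if $q$ is affine on it. A Minkowski sum $A_1+\dots+A_k$ of flat polytopes has the required property. Over such a sum, (1.1) is a separably constrained problem in disguise, since $q(z_1+\dots+z_k)$ is affine in each block $z_i\in A_i$. Theorem 3 shows that these are the only examples once Minkowski subtraction is allowed, which gives a converse to Rikun's theorem for quadratic functions. Theorem 4 determines when subtraction is needed. Both theorems hold for several quadratic forms at once.

Section 2 expresses the edge condition through support functions. Section 3 proves the approximation theorems, Section 4 proves the decomposition theorem, and Section 5 treats the instances that need no subtraction. Section 6 lists some open questions.

As to notation, $S$ is the unit sphere, and $Z^u$ is the face of $Z$ on which $u\cdot z$ is maximized. All convex sets are nonempty. Limits refer to the Hausdorff distance $\max_S|h_K-h_{K'}|$. Second derivatives of nonsmooth functions are distributions, so that the Hessian of a convex function is a measure with positive semidefinite values. For standard facts on support functions and Minkowski sums, see Schneider [12].

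## 2. D-Polytopes and Their Support Functions

The following criterion is known (see [16, 17]). We include its short proof.

**LEMMA 1.** *For a polytope $Z$, the following are equivalent: (a) $Z$ is a D-polytope; (b) the convex envelope of $q$ over $Z$ is polyhedral; (c) problem (1.1) has an optimal vertex for every $c$.*

*Proof.* Assume (a), and let $z$ lie in the relative interior of a face $F$ of positive dimension. The function $q$ is concave on the chord of $F$ through $z$ parallel to an edge of $F$. By induction on $\dim F$, we can write $z$ as a convex combination $\sum\mu_vv$ of vertices with $\sum\mu_vq(v)\le q(z)$. This gives (b) and (c).

If $q$ is strictly convex on an edge, then the envelope equals $q$ on that edge, and (b) fails. Choose $c$ so that the midpoint of the edge is better than both endpoints. Adding a large multiple of a linear function that is minimized exactly on this edge shows that (c) fails as well. □

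Let $\mathcal P$ be the vector space of differences of support functions of polytopes. For $h\in\mathcal P$, a unit vector $e$, and $u\in e^\perp$, define by directional derivatives

$$\ell_e(h)(u)=h'(u;e)+h'(u;-e).$$

This is linear in $h$. For almost every $u\in e^\perp$, the face $Z^u$ is a vertex or an edge parallel to $e$, and $\ell_e(h_Z)(u)$ is its length. These are the usual edge weights of a polytope [8]. *Relations involving $\ell_e$ are understood to hold almost everywhere on $e^\perp$.*

The gradient of $h_Z$ is piecewise constant, and it jumps by an edge vector across the normal cone of that edge. Hence

$$\nabla^2h=\sum_e\ell_e(h)\,ee^T\sigma_e\qquad\text{for all }h\in\mathcal P, \tag{2.1}$$

where $\sigma_e$ is Lebesgue measure on $e^\perp$, and the finite sum has one term for each direction $\pm e$ that occurs. The measures $\sigma_e$ are mutually singular, which yields the next statement.

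**LEMMA 2.** *A function $h\in\mathcal P$ is the support function of a polytope if and only if $\ell_e(h)\ge0$ for all $e$. A polytope $Z$ is a D-polytope if and only if $Lh_Z\le0$.*

**REMARK 1.** Suppose that $q=x^TGy$, and let $(x^*,y^*)$ maximize $c\cdot x+d\cdot y$ over $K$. Then $Lh_K=\sum g_{ij}\,\partial x_i^*/\partial d_j$. Thus $Lh_K\le0$ is a condition on the sensitivity of *linear* optimization over $K$.

## 3. Approximation of Convex Regions by D-Polytopes

We construct the support function of the approximating polytope in small pieces, and then join the pieces so that all new edges have permitted directions. Assume that $N\ge2$, and let

$$E=\{e:q(e)<0\},\qquad S_0=\{u\in S:u^\perp\cap E\ne\emptyset\}.$$

Functions on subsets of $S$ are always extended by positive homogeneity.

A function $g$ on an open set $U\subseteq S$ is *admissible* if, near each point of $U$, it coincides with the support function of some D-polytope. In that case the subdifferential $\partial g(u)$ is a D-polytope, and $g$ is its support function near $u$. A function is *approximable on* $U$ if it is a uniform limit of admissible functions on $U$. It is *approximable near* a compact set if it is approximable on some neighborhood of that set. These notions are invariant under linear changes of variables. We use two facts.

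(A) An admissible function $g$ on all of $S$ is the support function of a D-polytope. Indeed, $g$ is convex on every segment avoiding the origin, and hence convex by continuity. It has finitely many linear pieces by compactness, and each edge of the resulting polytope is some $\partial g(u)$.

(B) Let admissible functions $g_k$ converge uniformly to $h$ on $U$, and let $Y\subset U$ be compact. Then, uniformly for $u\in Y$, the elements of $\partial g_k(u)$ approach $\nabla h(u)$ if $h$ is $C^1$, and approach $K$ if $h=h_K$. This follows by compactness from [11, Theorem 24.5]: if finite convex functions $g_k$ converge to $h$ on an open convex set containing $u$, and $u_k\to u$, then $\partial g_k(u_k)$ eventually lies in any given neighborhood of $\partial h(u)$.

### JOINING ADMISSIBLE FUNCTIONS

**LEMMA 3.** *Let $g_1,\dots,g_k$ be admissible near $u$. Suppose that $\partial g_i(u)-\partial g_j(u)\subset E$ whenever $i\ne j$ and both functions attain $\max_l g_l(u)$. Then $\max_l g_l$ is admissible near $u$.*

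*Proof.* Near $u$, the maximum is the support function of the convex hull of the sets $\partial g_i(u)$, taken over the maximizing indices. An edge of this hull is either an edge of one of these sets, or it joins points of two different ones. □

The next lemma shows that approximability is a local property.

**LEMMA 4.** *Let $X\subseteq S_0$ be compact, and let $h$ be $C^1$ near $X$. If $h$ is approximable near each point of $X$, then it is approximable near $X$.*

*Proof.* Let $Y\subseteq X$ be compact, let $e\in E$, and put $Y^\pm=\{u\in Y:\pm e\cdot u\ge0\}$. We claim that if $h$ is approximable on neighborhoods $U^\pm$ of $Y^\pm$, then it is approximable near $Y$.

We may assume that $h$ is $C^1$ on $U^\pm$. For small $\delta>0$, the open $\delta$-neighborhood $U$ of $Y$ satisfies $\bar U\cap\{\pm e\cdot u\ge-2\delta\}\subset U^\pm$. Given $\theta>0$, choose admissible $g^\pm$ on $U^\pm$ with $|g^\pm-h|<\theta\delta$, and define on $U$

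$$g(u)=\begin{cases}g^+(u)+\theta e\cdot u&\text{if }e\cdot u>\delta,\\ \max\{g^+(u)+\theta e\cdot u,\ g^-(u)-\theta e\cdot u\}&\text{if }|e\cdot u|<2\delta,\\ g^-(u)-\theta e\cdot u&\text{if }e\cdot u<-\delta.\end{cases}$$

The formulas agree where they overlap. By (B), we can take $g^\pm$ so close to $h$ that the subgradients of the two terms in the maximum differ by vectors as close to $2\theta e$ as we please. Since $E$ is an open cone, $g$ is then admissible by Lemma 3. Letting $\theta\to0$ proves the claim.

Now suppose that $h$ is not approximable near $X$, and let $e_1,e_2,\dots$ be dense in $E$. The claim gives nonempty compact sets $X\supseteq Y_1\supseteq Y_2\supseteq\cdots$ such that $Y_k$ lies in one closed halfspace bounded by $e_k^\perp$, and $h$ is not approximable near $Y_k$.

Any two distinct points $u,u'\in S_0$ are strictly separated by some $e_k^\perp$. This is clear if $u'=-u$. Otherwise, choose $e\in E\cap u^\perp$ with $e\cdot u'\ne0$, and perturb it. Hence the sets $Y_k$ shrink to a single point. Since $h$ is approximable near that point, it is approximable near $Y_k$ for large $k$, a contradiction. □

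### THE LOCAL CONSTRUCTION

Call $u\in S$ *regular* for $h$ if $h$ is $C^2$ near $u$, the matrix $\nabla^2h(u)$ is positive definite on $u^\perp$, and $Lh(u)<0$. Regular points form an open set. They belong to $S_0$, because homogeneity gives $\nabla^2h(u)u=0$.

**LEMMA 5.** *(i) A function $h$ is approximable near each of its regular points.*

*(ii) If every point of $S$ is regular for $h$, then for all small $\delta>0$ there is a D-polytope $Z$ with $O(\delta^{-(N-1)})$ faces such that $|h_Z-h|=O(\delta^2)$ on $S$.*

*Proof.* We first choose a subspace $V$ on which $q$ is negative definite. In case (i), with regular point $u_0$, let $V$ be a line in $u_0^\perp$. In case (ii) we have $S_0=S$, so $Q$ has at least two negative eigenvalues, and we let $V$ be a plane.

Put $\gamma=15^{-N}/40$. Choose coordinates in which $V$ is perpendicular to its $Q$-orthogonal complement, the squared norm on $V$ is $-q$, and the norm on the complement is sufficiently large. If $\pi$ is the orthogonal projection onto $V$, then

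$$q(z)\le-|\pi z|^2+\frac{\gamma^2}{200}|z|^2. \tag{3.1}$$

Let $X$ be a small closed cap about $u_0$ in case (i), and let $X=S$ in case (ii). Every point of $X$ is regular, and is orthogonal to some unit vector $w$ with $|\pi w|\ge1/2$. Fix $\theta>0$ so small that a compact neighborhood of $X$ consists of regular points of

$$f(u)=h(u)-\theta|u|.$$

*Step 1: A net in general position.* This step uses the idea of Thurston's jiggling argument [18]. Take a maximal subset of $X$ with pairwise distances at least $\delta$. We move its points one at a time.

For the current point $p$, choose $w$ as above, and put $v=\pi w/|\pi w|$. Along the arc $p(t)=p\cos t+w\sin t$, $0\le t\le\delta/4$, the derivative of $v\cdot p(t)$ is at least $1/4$ when $\delta$ is small. Hence $v\cdot p(t)$ sweeps an interval of length at least $\delta/16$. At most $15^N$ points were originally within $7\delta$ of $p$, and $2\gamma\delta\,15^N=\delta/20$. We can therefore choose $t$ so that $|v\cdot(p(t)-p')|\ge\gamma\delta$ for the new position $p'$ of each such point already moved.

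The final set $P$ has pairwise distances at least $\delta/2$, every point of $X$ is at distance less than $2\delta$ from $P$, and

$$|\pi(p-p')|\ge\gamma\delta\quad\text{whenever }p,p'\in P,\ 0<|p-p'|\le6\delta. \tag{3.2}$$

*Step 2: A zonotope at each point.* For $p\in P$, write $\nabla^2f(p)=WW^T$, where the $N-1$ columns of $W$ lie in $p^\perp$. Every symmetric matrix is orthogonally similar to one with constant diagonal. Applying this to $W^TQW$, as in Sturm and Zhang [15], we obtain

$$\nabla^2f(p)=\sum_{i=1}^{N-1}e_ie_i^T,\qquad e_i\in p^\perp,\qquad q(e_i)=\frac{Lf(p)}{N-1}.$$

Thus $|e_i|\le C_1$ and $q(e_i)\le-1/C_1$, with $C_1$ independent of $p$ and $\delta$.

Let $0<\eta\le1$ be a constant to be chosen. Let $\psi$ be the piecewise linear interpolant of $s^2/2$ at just enough consecutive multiples $s_k$ of $\eta\delta$ to cover $[-6C_1\delta,6C_1\delta]$, with its end pieces extended. For $p\cdot u>0$, put

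$$g_p(u)=\nabla f(p)\cdot u+(p\cdot u)\sum_i\psi\Big(\frac{e_i\cdot u}{p\cdot u}\Big).$$

This is a linear function plus a nonnegative combination of the terms $|(e_i-s_kp)\cdot u|$. For small $\delta$, all the vectors $e_i-s_kp$ lie in $E$. Hence $g_p$ is the support function of a zonotope that is a D-polytope, and its number of vertices is bounded independently of $\delta$.

If $u\in R^N$ and $|u-p|\le5\delta$, then $u/(p\cdot u)=p+d$ with $d\in p^\perp$ and $|d|\le6\delta$. Taylor's formula gives, uniformly in $p$,

$$f(p+d)=\nabla f(p)\cdot(p+d)+\tfrac12\sum_i(e_i\cdot d)^2+o(\delta^2).$$

The interpolation error of $\psi$ is at most $\eta^2\delta^2/8$. For small $\delta$, it follows that

$$|g_p(u)-f(u)|\le N\eta^2\delta^2\quad\text{if }|u-p|\le5\delta. \tag{3.3}$$

Apply the subgradient inequality for $g_p$ with steps of length $\eta\delta$, and use (3.3) and the boundedness of $\nabla^2f$. This yields

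$$|v-\nabla f(u)|\le C_2\eta\delta\quad\text{if }v\in\partial g_p(u),\ |u-p|\le4\delta, \tag{3.4}$$

with $C_2$ independent of $p$, $\eta$ and $\delta$. Now fix $\eta$ so that $N\eta^2\le\theta$ and $4C_2\eta\le\theta\gamma$.

*Step 3: Joining the zonotopes.* Put $\tilde g_p(u)=g_p(u)+\theta p\cdot u$. On the open set $U=\{u\in S:\mathrm{dist}(u,P)<2\delta\}$, which contains $X$, define

$$g(u)=\max\{\tilde g_p(u):p\in P,\ |u-p|<4\delta\}.$$

Since $p\cdot u=1-|u-p|^2/2$ on $S$, each term differs from $h(u)-\theta|u-p|^2/2$ by at most $\theta\delta^2$. The term of the nearest point therefore exceeds $h(u)-3\theta\delta^2$, whereas a term with $|u-p|\ge3\delta$ is at most $h(u)-\frac72\theta\delta^2$. Consequently $|g-h|\le3\theta\delta^2$, and only points with $|u-p|<3\delta$ can attain the maximum. In particular, $g$ is locally the maximum of a fixed family of the functions $\tilde g_p$.

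Suppose that $p\ne p'$ both attain the maximum at $u$. By (3.4), any difference of their subgradients has the form $\theta z$ with $|z-(p-p')|\le\gamma\delta/2$. Thus $|z|\le7\delta$, and $|\pi z|\ge\gamma\delta/2$ by (3.2). From (3.1),

$$q(z)\le\gamma^2\delta^2\Big(-\frac14+\frac{49}{200}\Big)<0.$$

By Lemma 3, $g$ is admissible on $U$. Letting $\delta\to0$ proves (i).

In case (ii), $g=h_Z$ for a D-polytope $Z$, by (A). The sphere is covered by $O(\delta^{-(N-1)})$ caps of radius $2\delta$. On each cap, $g$ is the maximum of a bounded number of linear functions, so only boundedly many faces $\partial g(u)$ occur there. This proves (ii). □

### THE APPROXIMATION THEOREMS

One more lemma is needed for nonsmooth sets. Ordinary convolution destroys homogeneity, so we adapt Schneider's regularization of support functions [12, Section 3.4].

**LEMMA 6.** *Let $Q$ be diagonal with entries in $\{0,1,-1\}$, and suppose that $Lh_K\le0$. For every $\varepsilon>0$ there is a support function $\hat h$, smooth away from the origin, such that $|\hat h-h_K|\le\varepsilon$ and $L\hat h\le\varepsilon$ on $S$.*

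*Proof.* Let $B$ be a random matrix with a smooth density that depends only on the Frobenius norm and vanishes outside the unit ball. For $0<\eta\le1/4$, put $A_0=I-\eta Q$ and $A=A_0+\eta^2B$. Since $Q^3=Q$ and $|Av|\ge|v|/2$,

$$\begin{aligned}q(Av)&\le(1+\eta^2)q(v)-2\eta|Qv|^2+4\eta^2|v||Qv|+\eta^4|v|^2\\&\le(1+\eta^2)q(v)+3\eta^3|v|^2\le(1+\eta^2)q(v)+12\eta^3|Av|^2.\end{aligned}$$

Thus $(1+\eta^2)Q-A^T(Q-12\eta^3I)A$ is positive semidefinite. The function $h_{AK}(u)=h_K(A^Tu)$ has Hessian $A\nabla^2h_K(A^Tu)A^T$. Taking traces and using $Lh_K\le0$, we get $Lh_{AK}\le12\eta^3\Delta h_{AK}$, where $\Delta$ is the Laplacian. The support function $\hat h=\mathbb E\,h_{AK}$ inherits this inequality, and $|\hat h-h_K|=O(\eta)$ on $S$.

The vector $B^Tu$ is distributed as $|u|\xi$, where $\xi$ has a fixed smooth density of compact support. Hence

$$\hat h(u)=H(A_0u,\eta^2|u|),\qquad\text{where }H(w,s)=\mathbb E\,h_K(w+s\xi).$$

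As $h_K$ is Lipschitz, $H$ is smooth for $s>0$, with bounded first derivatives and with second derivatives of order $1/s$. Therefore $\Delta\hat h=O(\eta^{-2})$ on $S$, and $L\hat h\le O(\eta)$ there. □

**THEOREM 1.** (*Main Approximation Result*). *Let $q$ be any quadratic form on $R^N$. A compact convex set $K$ is a limit of D-polytopes if and only if $Lh_K\le0$.*

*Proof.* Necessity follows from Lemma 2, since the inequality passes to locally uniform limits. Conversely, let $h=h_K$ satisfy $Lh\le0$.

If $Q$ is negative semidefinite, every polytope is a D-polytope. If $Q$ is positive semidefinite, the inequality forces $Q\nabla^2h=0$. Then $Q\nabla h$ is constant, so $K$ lies in a translate of $\ker Q$, and every polytope in $K$ is a D-polytope. These cases include $N=1$. We may thus assume that $Q$ is indefinite and has the diagonal form of Lemma 6.

We first show that *$h$ is approximable on the interior of every compact set $X\subseteq S_0$.* By compactness, there is a smooth function $\omega\ge0$ with compact support in $E$ that is positive somewhere on $u^\perp$ for each $u\in X$. The function

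$$k(u)=\int|e\cdot u|\,\omega(e)\,de\qquad\text{satisfies}\qquad\nabla^2k(u)=2\int_{u^\perp}ee^T\omega(e)\,de\quad\text{on }S,$$

so every point of $X$ is regular for $k$. Given $\theta>0$, apply Lemma 6 with $\varepsilon<\theta\min\{1,\min_X(-Lk)\}$. Every point of $X$ is then regular for $\hat h+\theta k$. By Lemmas 5 and 4, this function is approximable near $X$. Letting $\theta\to0$ proves the assertion.

CASE 1. Suppose that $Q$ has at least two negative eigenvalues. Then $S_0=S$, and (A) completes the proof.

CASE 2. Suppose that $Q$ has exactly one negative eigenvalue. Write $z=(t,s,r)$ with $q(z)=|s|^2-t^2$, and correspondingly $u=(\alpha,\beta,\kappa)$. The blocks $r$ and $\kappa$ may be absent. Then

$$S\setminus S_0=\{u\in S:\kappa=0,\ |\beta|\le|\alpha|\}.$$

We cover this set by adding two vertices.

The function $\bar h(\alpha,\beta)=h(\alpha,\beta,0)$ is the support function of the projection of $K$ onto the $(t,s)$-space. Since $L$ involves no derivative in $\kappa$ and $h$ is continuous, $L\bar h\le0$. Write $\nabla^2\bar h=M\mu$, where $\mu$ is the trace measure. Almost everywhere with respect to $\mu$, the matrix $M(u)$ is positive semidefinite of trace one, and $M(u)u=0$ by homogeneity.

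For $u$ in the cone $\Lambda=\{\alpha>|\beta|\}$, the form $|s|^2-t^2$ is positive definite on $u^\perp$. Hence $L\bar h\le0$ forces $\mu(\Lambda)=0$, and $\bar h$ is linear on $\Lambda$. A single point $a_0\in K$ therefore maximizes $\alpha t+\beta\cdot s$ for all $(\alpha,\beta)\in\Lambda$. This means that

$$t(a_0-z)\ge|s(a_0-z)|\quad\text{for all }z\in K,$$

where $t(\cdot)$ and $s(\cdot)$ denote components. Define $b_0$ in the same way from $-\Lambda$. For $\eta>0$, put

$$a=a_0+(\eta,0,0),\qquad b=b_0-(\eta,0,0),\qquad\varphi(u)=\max\{a\cdot u,\ b\cdot u\}.$$

The sets $a-K$ and $b-K$ and the vector $a-b$ lie in $E$. Moreover, $\varphi\le h+\eta$ on $S$, and $\varphi\ge h+\eta/\sqrt2$ on $S\setminus S_0$.

It follows that the compact set $\{u\in S:h\ge\varphi-\eta/2\}$ lies in $S_0$. Thus $h$ is approximable on $U=\{h>\varphi-\eta/2\}$. Let $Y=\{h\ge\varphi-\eta/4\}$. By (B), there is an admissible $g$ on $U$ with $|g-h|\le\eta/8$ such that $a-\partial g(u)$ and $b-\partial g(u)$ lie in $E$ for all $u\in Y$.

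Define a function on $S$ by $\max\{g(u),a\cdot u,b\cdot u\}$ on $U$, and by $\varphi$ on $S\setminus Y$. The definitions agree on the overlap. This function is admissible by Lemma 3, and it is within $\eta$ of $h$. By (A), the proof is complete. □

**THEOREM 2.** *Let $N\ge2$. Suppose that $h_K$ is $C^2$ away from the origin and that, for all $u\in S$, the matrix $\nabla^2h_K(u)$ is positive definite on $u^\perp$ and $Lh_K(u)<0$. Then for all small $\varepsilon>0$ there is a D-polytope within distance $\varepsilon$ of $K$ having $O(\varepsilon^{-(N-1)/2})$ faces in total. Every polytope within distance $\varepsilon$ of $K$ has $\Omega(\varepsilon^{-(N-1)/2})$ vertices. The constants depend on $K$ and $q$.*

*Proof.* The first assertion is Lemma 5(ii). The second is classical, and can be seen as follows. For some $\theta>0$, the function $h_K-\theta|\cdot|$ is sublinear. If $u,u'\in S$ lie in the normal cone of one vertex of the approximating polytope, then

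$$4\varepsilon\ge h_K(u)+h_K(u')-h_K(u+u')\ge\theta(2-|u+u'|)\ge\theta|u-u'|^2/4.$$

So the normal cones of the vertices cover $S$ by sets of diameter $O(\sqrt\varepsilon)$. □

When $K$ has interior points, a slight dilation makes the polytopes in either theorem contain $K$. They can thus serve as relaxations of the feasible region.

**COROLLARY 1.** *Let $N\ge2$. The unit ball is a limit of D-polytopes if and only if $\mathrm{tr}\,Q\le\lambda_{\min}(Q)$.*

*Proof.* For $h(u)=|u|$, we have $Lh(u)=(\mathrm{tr}\,Q-q(u/|u|))/|u|$. □

In coordinates that turn (1.3) into the unit ball, the form $x^Ty$ has the eigenvalues $1/(2+2\rho)$ and $-1/(2-2\rho)$, each $n$ times. Corollary 1 then gives the threshold $\rho\ge1/(2n-1)$ stated in Section 1.

**REMARK 2.** Edge-concave relaxations such as those in [4] first subtract a convex quadratic from the objective. Let $\sigma$ be the largest singular value of $G$. The function $x^TGy-\alpha|z|^2$ is concave only for $\alpha\ge\sigma/2$. By Corollary 1, it has a polyhedral convex envelope over polytopes arbitrarily close to the unit ball exactly when $\alpha\ge\sigma/(2N-2)$. Choosing the polytope thus reduces the required perturbation by the factor $N-1$, and by no more.

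## 4. Polytopes over Which Both Envelopes Are Polyhedral

Let $\mathcal Q$ now be a finite family of symmetric matrices. A vector $e$ is *null* if $e^TQe=0$ for all $Q\in\mathcal Q$. A subspace is *flat* if all its vectors are null. In that case $v^TQw=0$ for all its vectors $v,w$ and all $Q\in\mathcal Q$. A polytope is flat if its direction space is flat, that is, if all the forms are affine on it.

Call a polytope $Z$ *two-sided* if all its edge directions are null. This holds if and only if

$$\mathrm{conv}\{(z,(z^TQz)_{Q\in\mathcal Q}):z\in Z\} \tag{4.1}$$

is a polytope. Indeed, if the edges are null, the induction in Lemma 1 holds with equality for all the forms at once. Conversely, if (4.1) is a polytope, then Lemma 1 applies to each $Q$ and to each $-Q$.

For $a\in R^N$, define a linear operator on $\mathcal P$ by $\Gamma_ah=h'(a;\cdot)$, so that $\Gamma_ah_Z=h_{Z^a}$. Recall that $(Z^a)^u=Z^{u+ta}$ for all large $t$. The key fact is part (iii) below: all the edge lengths in a direction $e$ can be read off from the single face $Z^{Qe}$.

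**LEMMA 7.** *Let $h\in\mathcal P$.*

*(i) If $\ell_e(h)=0$, then $\ell_e(\Gamma_ah)=0$ for every $a$.*

*(ii) If $\ell_e(h)=0$ for all $e$ with $a\cdot e\ne0$, then $\Gamma_ah=h$.*

*(iii) Let $Z$ be two-sided, let $e$ be a null unit vector, and let $a=Qe\ne0$ for some $Q\in\mathcal Q$. Then $\ell_e(\Gamma_ah_Z)=\ell_e(h_Z)$.*

*Proof.* (i) If $a\cdot e\ne0$, no face maximizing $a$ has an edge parallel to $e$. If $a\cdot e=0$, then $\ell_e(\Gamma_ah)(u)=\ell_e(h)(u+ta)$ for all large $t$. For almost every $u$, the right side vanishes for almost every $t$.

(ii) By (2.1), $(\nabla^2h)a=0$. Hence $h(u+a)=h(u)+h(a)$ for all $u$, which gives $h'(a;u)=h(u)$.

(iii) Note that $a\in e^\perp$. For a face $F$ of $Z$, let $W_F$ be the span of $e$ and the direction space of $F$. If $u\in e^\perp$ and $F=Z^{u+ta}$, then $u\in W_F^\perp+Ra$. This subspace is all of $e^\perp$ only if $W_F=Re$, or if $W_F$ is a plane not orthogonal to $a$. For almost every $u\in e^\perp$, therefore, each face $F=Z^{u+ta}$, $t\in R$, is of one of these two types. Fix such a $u$.

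In the second type, $e^TQw\ne0$ for some $w\in W_F$. The form $z^TQz$ then vanishes on exactly two lines $Re$ and $Re'$ of $W_F$, and $a\cdot e'\ne0$. Every edge of $F$ is parallel to one of these lines. Thus $F=I+I'$, where $I$ and $I'$ are possibly degenerate segments parallel to $e$ and $e'$. In the first type, simply put $I=F$.

For $t'\ne t$ close to $t$, the face $Z^{u+t'a}$ is $F^a$ or $F^{-a}$, and both are translates of $I$. The length of $I$ is therefore locally constant in $t$, and hence constant. For almost every $u$, it equals $\ell_e(h_Z)(u)$ at $t=0$, and $\ell_e(h_{Z^a})(u)$ for large $t$. □

**THEOREM 3.** (*Decomposition Theorem*). *A polytope $Z$ is two-sided if and only if there are flat polytopes $A_1,\dots,A_k$ and $B_1,\dots,B_l$, with $l\ge0$, such that*

$$Z+B_1+\dots+B_l=A_1+\dots+A_k. \tag{4.2}$$

*These polytopes can all be chosen among the faces of $Z$, with repetitions allowed.*

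*Proof.* Suppose that (4.2) holds. Every edge of $Z$ is parallel to an edge of the left side, and hence to an edge of some $A_i$. So $Z$ is two-sided.

For the converse, we show that if $Z$ is two-sided and not flat, then $h_Z$ is an integer combination of support functions of proper faces, with coefficients summing to one. Since faces of $Z$ are two-sided, induction on the dimension then gives (4.2). An identity of this kind is preserved by translation. After translating $Z$ and restricting the forms to its span, we may therefore assume that $Z$ is full-dimensional.

As $Z$ is not flat, $V_0=\bigcap_{Q\in\mathcal Q}\ker Q$ is a proper subspace. Choose $a_0\ne0$ orthogonal to $V_0$. Let $e_1,\dots,e_r$ be the edge directions of $Z$ outside $V_0$, and choose $Q_j\in\mathcal Q$ with $a_j=Q_je_j\ne0$. Define

$$h_0=h_Z,\qquad h_j=(1-\Gamma_{a_j})h_{j-1}\quad(j=1,\dots,r).$$

Each $h_j$ is an integer combination of support functions of faces of $Z$. Applying Lemma 7(iii) to these faces gives $\ell_{e_j}(h_j)=0$. By Lemma 7(i), a direction that is absent at one step remains absent. Thus $\ell_e(h_r)=0$ for all $e\notin V_0$, and Lemma 7(ii) yields

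$$(1-\Gamma_{a_0})(1-\Gamma_{a_r})\cdots(1-\Gamma_{a_1})h_Z=0. \tag{4.3}$$

Expand this product. Every term other than $h_Z$ is, up to sign, the support function of a proper face, because every $a_j$ is nonzero. The signs of all the terms sum to zero. Solving for $h_Z$ completes the proof. □

**REMARK 3.** Theorem 3 extends beyond quadratic functions. Suppose that $f\in C^2(R^N)$ is affine on every line parallel to an edge of $Z$. Take for $\mathcal Q$ a basis of the span of the Hessians of $f$. Then (4.2) holds, and $f(z_1+\dots+z_k)$ is multilinear in the sense of Rikun [10] on $A_1\times\dots\times A_k$.

**REMARK 4.** Signed Minkowski decompositions are known for certain fixed finite sets of edge directions. For example, Ardila, Benedetti and Doker [2] express generalized permutohedra as signed sums of simplices. In Theorem 3, the edges may have any directions on an intersection of quadrics.

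## 5. Instances That Require No Subtraction

If the $B_j$ can be omitted from (4.2), then (1.1) is a linear image of a separably constrained problem. This is not always possible, even for one bilinear term.

**EXAMPLE 1.** Let $q=xy$, and let

$$Z=\{(x,y,z_1,z_2)\in[0,1]^4:\ y\le z_1+z_2\le1+x\}. \tag{5.1}$$

Suppose that both $x$ and $y$ vary along some edge. At its midpoint, $0<x,y<1$, so at least one of the two joint constraints is slack. Then $x$ or $y$ can be moved alone in both directions within $Z$, which is impossible at the midpoint of such an edge. Hence $Z$ is two-sided.

However, $Z$ is *indecomposable*: every Minkowski summand has the form $\mu Z+c$. We use the standard triangle argument (see [7]). A summand assigns to each vertex $v$ of $Z$ a point $v'$, with $v'-w'=\mu_{vw}(v-w)$ and $\mu_{vw}\ge0$ on each edge. The summand is obtained by shifting each facet inequality of $Z$ so that it passes through the points assigned to the vertices of that facet. The three factors on any triangular face are equal.

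The constraint matrix in (5.1) is totally unimodular, so the vertices are the twelve feasible binary points. The facets $x=0$ and $y=1$ are pyramids over parallelograms, and they share an edge. Hence $v'=\mu v+c$ on their eight vertices. The other four vertices lie in the two-dimensional face $x=1$, $y=0$, so every facet contains one of the eight. The summand is therefore $\mu Z+c$. Since $Z$ is not flat, it is not a sum of flat polytopes.

The next theorem identifies all the families for which such an obstruction occurs.

**THEOREM 4.** *For a finite family $\mathcal Q$ of symmetric matrices, the following are equivalent.*

*(a) Every two-sided polytope is a Minkowski sum of flat polytopes.*

*(b) For every null vector $e\ne0$, the sum of the spaces $U/Re$ is direct, where $U$ ranges over the maximal flat subspaces containing $e$.*

*Proof.* Assume (b), and let $Z$ be two-sided. By Theorem 3, up to a linear function we have $h_Z=\sum_Ug_U$. Here $U$ ranges over finitely many distinct maximal flat subspaces, and $g_U$ is a difference of support functions of polytopes in $U$.

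Fix one of the finitely many directions $e$ for which some $\ell_e(g_U)$ is nonzero. Only subspaces containing $e$ contribute to $\ell_e(h_Z)$. For such a subspace, $\ell_e(g_U)(u)$ depends only on the functional that $u\in e^\perp$ induces on $U/Re$. By (b), these functionals can be prescribed independently. Hence, if $m_U$ is the essential minimum of $\ell_e(g_U)$, then

$$\sum_{U\ni e}m_U=\operatorname{ess\,min}\ell_e(h_Z)\ge0.$$

Choose numbers $c_U$ with $\sum_{U\ni e}c_U=0$ and $m_U+c_U\ge0$, and add $c_Uh_{[0,e]}$ to $g_U$. This makes every $\ell_e(g_U)$ nonnegative, and changes neither the sum nor the weights in other directions. After all directions are treated, Lemma 2 shows that each $g_U$ is the support function of a polytope. This polytope lies in $U$, since $g_U$ depends only on the projection of its argument onto $U$. This proves (a).

Now suppose that (b) fails.

CASE 1. Suppose that two distinct maximal flat subspaces $U_1,U_2$ share a plane $\Pi$. Since $U_1+U_2$ is not flat, there are $p\in U_1$, $p'\in U_2$ and $Q\in\mathcal Q$ with $p^TQp'\ne0$. Pairing with $Qp$ and $Qp'$ shows that $p$ and $p'$ are independent modulo $\Pi$. On the four-dimensional space of vectors $xp+yp'+w$, $w\in\Pi$, every form is a multiple of $xy$, and at least one is nonzero. Example 1, placed in this space, violates (a).

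CASE 2. Suppose that no two distinct maximal flat subspaces share a plane. Since (b) fails, there are a null unit vector $e$, distinct maximal flat subspaces $U_1,\dots,U_r$ containing $e$, and vectors $v_i\in U_i\setminus Re$ with $\sum v_i\in Re$. Let $T_i=\mathrm{conv}\{0,e,v_i\}$, let $\Pi_i$ be its plane, and put

$$h=h_{T_1}+\dots+h_{T_r}-h_{[0,e]}.$$

For $u\in e^\perp$ we have $\sum u\cdot v_i=0$, and so, almost everywhere,

$$\ell_e(h)(u)=\#\{i:u\cdot v_i<0\}-1\ge0.$$

The weights in the other directions are also nonnegative. By Lemma 2, $h=h_Z$ for a polytope $Z$, and $Z$ is two-sided because its edge directions lie in the planes $\Pi_i$.

Suppose that $Z$ is a sum of flat polytopes. No summand can have edge directions in both $\Pi_i\setminus Re$ and $\Pi_j\setminus Re$ with $i\ne j$. Otherwise $\Pi_i+\Pi_j$ would be flat, and a maximal flat subspace containing it would equal both $U_i$ and $U_j$. Grouping the summands, we get $Z=A_1+\dots+A_r$ up to translation, with $A_i\subset\Pi_i$.

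A direction other than $\pm e$ lies in at most one $\Pi_i$, so $A_i$ and $T_i$ have the same weights in all such directions. By (2.1), $h_{A_i}-h_{T_i}$ is then linear on each side of $e^\perp$. It therefore equals $c_ih_{[0,e]}$ plus a linear function, and comparison with $h$ gives $\sum c_i=-1$. But $\ell_e(h_{A_i})(u)=c_i$ where $u\cdot v_i>0$, so each $c_i\ge0$. This contradiction shows that (a) fails. □

### A SINGLE QUADRATIC FORM

**COROLLARY 2.** *Let $Q$ have $\nu_+$ positive, $\nu_-$ negative and $\nu_0$ zero eigenvalues. Every two-sided polytope for $Q$ is a sum of flat polytopes if and only if one of the following holds:*

1. *$Q$ is semidefinite;*
2. *$\nu_0=0$ and $\min\{\nu_+,\nu_-\}=1$;*
3. *$(\nu_+,\nu_-,\nu_0)$ is $(1,1,1)$ or $(2,2,0)$.*

*For $q=x^TGy$ with $G\ne0$, this means that $N\le3$, or that $G$ is a nonsingular $2\times2$ matrix.*

*Proof.* The maximal flat subspaces containing a null vector $e$ correspond to those of the form induced on $\{v:e^TQv=0\}/Re$. This form has inertia $(\nu_+-1,\nu_--1,\nu_0)$ if $Qe\ne0$, and $(\nu_+,\nu_-,\nu_0-1)$ if $Qe=0$.

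We claim that the maximal flat subspaces of a form have a direct sum exactly when the form is semidefinite or has inertia $(1,1,0)$. These two cases are clear. An indefinite form has at least two maximal flat subspaces, and all of them contain its kernel, so the kernel must vanish. If the dimension is then at least three, there is a three-dimensional subspace on which the form is nonsingular and indefinite. It contains infinitely many null lines, no two of which lie in a common flat subspace, so the sum is not direct.

Applying the claim to the induced forms gives the list, by Theorem 4. Finally, if $G$ has rank $r$, then $x^TGy$ has inertia $(r,r,N-2r)$. □

**REMARK 5.** A full-dimensional polytope admits a nontrivial affine deformation that preserves its edge lengths exactly when its edges are null for some nonzero quadratic form. Himmelmann, Schulze and Winter [5, Section 4.3] recall this fact and ask whether every such polytope is a Minkowski sum. Corollary 2 shows that in $R^3$ it is a sum of polytopes of lower dimension. Example 1 shows that in $R^4$ it can be indecomposable.

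### INDIVIDUALLY LINEARIZED PRODUCTS

The RLT introduces a separate variable for each product, which suggests taking for $\mathcal Q$ a set of monomials.

**COROLLARY 3.** *Let $H$ be a simple graph on $\{1,\dots,N\}$, and consider the forms $z_iz_j$ for the edges $ij$ of $H$. Every two-sided polytope is a sum of flat polytopes if and only if no four vertices of $H$ induce exactly one edge.*

*Proof.* A vector is null exactly when its support is a stable set. Every subspace has a vector whose support contains the supports of all the others. The maximal flat subspaces are therefore the coordinate subspaces of the maximal stable sets.

If two maximal stable sets share two vertices, then condition (b) of Theorem 4 fails. Otherwise, a line common to several of these subspaces is a coordinate axis, and their remaining coordinates are disjoint, so (b) holds.

Two distinct maximal stable sets are joined by an edge. If they share two vertices, then these vertices and the ends of that edge induce exactly one edge. Conversely, if $i,j,k,l$ induce only the edge $ij$, extend $\{i,k,l\}$ and $\{j,k,l\}$ to maximal stable sets. □

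For the terms $x_1y_1,\dots,x_ny_n$ of Al-Khayyal and Falk [1], subtraction is thus needed exactly when $n\ge3$.

## 6. Summary and Extensions

We have described two classes of feasible regions for bilinear and quadratic programs. The polytopes with a polyhedral convex envelope approximate exactly the compact convex sets satisfying the linear inequality $Lh_K\le0$. Under the smoothness and strictness assumptions of Theorem 2, they do so with the optimal order of faces. The polytopes for which both envelopes are polyhedral are much more rigid, being signed sums of their own flat faces.

These results are structural. A polyhedral envelope can still be expensive to compute, and it need not be produced by pairwise constraint products, as the pentagon in [14] shows.

Three questions remain open. First, the constant in Theorem 2 obtained from our construction grows rapidly with $N$, and a computational use would require a more economical one. Second, Theorem 1 concerns one quadratic form, and we do not know which sets are limits of polytopes that are D-polytopes for several forms simultaneously. Third, a set with $Lh_K=0$ is, by Theorem 1, a limit of D-polytopes for $q$ and also of D-polytopes for $-q$. We do not know whether it is always a limit of two-sided polytopes.
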